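# Linear spaces of cone convexlike functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how large a linear space of cone convexlike functions can be. Let $m\ge2$, and let $V$ be a finite dimensional space of continuous functions on a compact set $D$, containing the constants and separating points. Suppose that every $m$-tuple from $V$ is convexlike. Equivalently, no problem with $m-1$ constraints and data in $V$ has a Lagrangian duality gap. We show that if $D$ lies in a closed piecewise linear manifold of dimension $2m-2$ and $\dim V>4m$, then the convex hull of the point evaluations is a polytope. As a consequence, if the $(m-1)$-skeleton of a simplex with $4m$ vertices embeds in such a set $D$, then the largest dimension of $V$ equals the largest number of vertices of a simplex whose $(m-1)$-skeleton embeds in $D$. In dimension $2m-1$ there are nonpolytopal examples with $\dim V$ arbitrarily large.

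## 1 Introduction.

Let $D$ be a nonempty compact metric space, $m\ge 2$, and $K\subseteq\mathbb R^{m-1}$ a closed pointed convex cone, possibly $\{\mathbf 0\}$. For continuous $f:D\to\mathbb R$ and $F:D\to\mathbb R^{m-1}$ consider the problem
$$v(P):=\inf\{f(x):F(x)\in-K,\ x\in D\},\tag{P}$$
with $\inf\emptyset=\infty$, and its Lagrangian dual
$$v(D):=\sup_{\lambda\in K^*}\ \inf_{x\in D}\{f(x)+\lambda^\top F(x)\}.\tag{D}$$
A function $G:D\to\mathbb R^m$ is called $K_1$-convexlike, for a convex cone $K_1\subseteq\mathbb R^m$, if $G(D)+K_1$ is convex. Frenk and Kassay (cf.[8]) showed how duality between (P) and (D) is governed by this property, or its closed version, for $G=(F,f)$.

After their Definition 6 they remark that the convexlike classes are closed under addition. This is not correct (Example 1), and it raises the question of *how large a linear space of convexlike functions can be*. We study spaces $V$ from which the objective and each constraint may be chosen freely. The classical nonconvex examples are the quadratic forms on $\mathbb{RP}^2$ with $m=2$ (cf.[5]) and the Hermitian forms on $\mathbb{CP}^2$ with $m=3$ (cf.[2]). In both the domain is a manifold of dimension $2m-2$, and $\dim V=3m$.

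This dimension of the domain turns out to be critical. Let $V$ be a finite dimensional space of continuous functions that contains the constants, separates points and has convexlike $m$-tuples. On closed piecewise linear (PL) manifolds of dimension below $2m-2$ we have $\dim V\le 2m$, while on the sphere of dimension $2m-1$ there is no bound. Our main result concerns compact subsets of closed PL manifolds of dimension $2m-2$. There, as soon as $\dim V>4m$, the convex hull of the point evaluations is a polytope. The threshold does not depend on the manifold, and the functions need only be continuous. Thus every problem with data in such a space reduces to a conic linear program on one fixed finite set. The largest possible dimension is determined exactly whenever $D$ contains the $(m-1)$-skeleton of a simplex with $4m$ vertices. We do not determine the best threshold. It lies between $2m+1$ and $4m$, and it is at least $3m$ for $m=2,3$.

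Topological sufficient conditions for the convexity of value functions appear in [6]. The link with faces of the convex hull is essentially known from the theory of sets with convex projections (cf.[4]). The closest bounds we know concern tight submanifolds, where smoothness or polyhedrality is assumed (see the survey [3]), and the tight topological projective planes of Kuiper and Pohl (cf.[13]). Paták and Tancer (cf.[14]) bound the size of a simplex whose skeleton embeds in a manifold. We must deal with the skeleton of an arbitrary convex body, which need not be a complex. We borrow from [14] the idea of combining van Kampen's obstruction with the intersection form. Our counting arguments are modelled on the fact that many copies of $K_5$ with few common vertices force large genus (cf.[9]).

In Section 2 we translate the problem into convex geometry and give examples. Section 3 contains the main results. The topological result on which they rest is proved in the Appendix.

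## 2 On linear spaces of cone convexlike functions.

In this section we characterize the spaces under consideration. We first check that sums of convexlike functions need not be convexlike.

**Example 1** *Let $D=[-1,1]$, $G_1(x)=(x,-x)$ and $G_2(x)=(1-x^2,1-x^2)$. Both functions are $\mathbb R^2_+$-convexlike. The closed set $(G_1+G_2)(D)+\mathbb R^2_+$ contains $(1,-1)$ and $(-1,1)$. It does not contain $\mathbf 0$, since $1-x^2+|x|>0$ on $D$.*

**Definition 2** *A finite dimensional linear space $V$ of continuous real functions on $D$ is called $m$-convexlike if it contains the constants, separates the points of $D$, and every $G\in V^m$ is $\mathbb R^m_+$-convexlike.*

Let $V$ contain the constants and separate points, and let $1,e_1,\dots,e_N$ be a basis of $V$. Then $e=(e_1,\dots,e_N)$ embeds $D$ in $\mathbb R^N$. The *moment body* $C:=conv(e(D))$ has dimension $N=\dim V-1$.

From now on $k:=m-1$ and $I:=[-1,1]$. For a compact convex set $Q\subseteq \mathbb R^N$, let $skel_k(Q)$ be the union of its faces of dimension at most $k$. Let $Q^u$ be the face on which $z\mapsto u^\top z$ is maximal. A *facet* of $Q$ is a face of dimension $\dim Q-1$. For standard facts on convex bodies we refer to [16]. For $\lambda,\mu>0$ we have
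$$Q^u\cap Q^v\ne\emptyset\ \Rightarrow\ Q^u\cap Q^v=Q^{\lambda u+\mu v}.\tag1$$
If $Q_i\to Q$ in the Hausdorff metric, $v_i\to v$, $z_i\to z$ and $\lambda_i\to\infty$, then
$$z_i\in Q_i^{v_i}\ \Rightarrow\ z\in Q^v,\qquad\qquad z_i\in Q^{v_i+\lambda_iu}\ \Rightarrow\ z\in (Q^u)^v.\tag2$$
The next lemma is a form of a result of Anderson and Klee (cf.[1]).

**Lemma 3** *Let $j\ge0$. For almost all $u_0,\dots,u_j\in\mathbb R^N$ it holds that $\dim Q^u\le j$ for every combination $u=\sum t_iu_i$ with $t\neq\mathbf 0$.*

*Proof.* We may assume $N>j$. Let $Z:=\{u:\dim Q^u>j\}$, which is a $\sigma$-compact cone, and let $\pi$ be the nearest point map of $Q$. For $u\in Z$ the set $u+Q^u$ meets a flat on which $j+1$ of the coordinates have prescribed rational values. At a common point $y$ we have $u=y-\pi(y)$. Hence $Z$ is covered by countably many Lipschitz images of $\mathbb R^{N-j-1}$.

If $\sum t_iu_i\in Z$ and, say, $t_0\ne0$, then $u_0\in\pm Z+lin\{u_1,\dots,u_j\}$. This set is covered by countably many Lipschitz images of $\mathbb R^{N-1}$, and so it is a null set. The result follows from Fubini's theorem. $\square$

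The following characterization shows in particular that the choice of the cones is irrelevant.

**Theorem 4** *Let $V$ be a finite dimensional space of continuous functions on $D$ that contains the constants and separates points. Let $K_1\subseteq\mathbb R^m$ be a nonzero closed pointed convex cone. The following are equivalent.*

1. *Every $G\in V^m$ is $K_1$-convexlike.*
2. *$skel_k(C)\subseteq e(D)$.*
3. *$v(P)=v(D)$ for all $f\in V$ and $F\in V^{m-1}$.*

*Proof.* Assume 2, and write $G=T\circ e$ with $T$ affine. Suppose first that the rows of the linear part of $T$ satisfy Lemma 3 for $Q=C$ and $j=k$. Then the boundary of $T(C)$ lies in $G(D)$. Every point of the compact set $T(C)$ is the sum of a boundary point and an element of $K_1$, so $T(C)\subseteq G(D)+K_1$. By compactness this inclusion passes to limits, and hence it holds for all $T$. Thus $G(D)+K_1=T(C)+K_1$ is convex.

Assume next that a point $z\notin e(D)$ lies in a face $\Phi$ of dimension at most $k$. Choose an affine map $T_0:\mathbb R^N\to\mathbb R^k$ that is injective on $\Phi$ and vanishes at $z$. Then $z$ is an extreme point of $C\cap T_0^{-1}(\mathbf 0)$. So some affine function $g$ is negative at $z$ and positive on the compact set $e(D)\cap T_0^{-1}(\mathbf 0)$. For $T=(T_0,g)$, the ray $\{\mathbf 0\}\times(-\infty,0]$ contains $T(z)$ and misses $T(e(D))$.

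Since $K_1$ is nonzero, closed and pointed, there is a linear automorphism $S$ for which $-S(K_1)$ contains this ray and is so narrow that it still misses $T(e(D))$. For $G=S^{-1}\circ T\circ e$, the origin then lies in the convex hull of $G(D)+K_1$ but not in the set itself. Hence 1 implies 2.

Finally, the value function $p(y)=\inf\{f(x):F(x)\in y-K\}$ is proper and has the closed epigraph $(F,f)(D)+K\times\mathbb R_+$. The dual value of the problem with constraint function $F-y$ is $p^{**}(y)$ (cf.[8], Lemma 23). By the Fenchel–Moreau theorem, 3 is therefore equivalent to 1 for the cone $K\times\mathbb R_+$, and so to 2. $\square$

Theorem 4 makes the following examples easy to verify.

**Example 5** *The affine functions on $S^{k}\times S^{k}\subseteq\mathbb R^{2m}$ form an $m$-convexlike space of dimension $2m+1$, whose moment body is a product of two balls. The quadratic forms on $\mathbb{RP}^2$ $(m=2)$ and the Hermitian forms on $\mathbb{CP}^2$ $(m=3)$, evaluated at unit vectors, form $m$-convexlike spaces of dimension $3m$. Their moment bodies are the positive semidefinite $3\times3$ matrices of trace one. In all three cases the domain has dimension $2m-2$, the moment body is not a polytope, and each of its faces is a point or has dimension at least $m$.*

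**Example 6** *Let $D$ be the set of probability measures on the circle with support of at most $m$ points. By Carathéodory's solution of the trigonometric moment problem, the Fourier coefficients of orders $1,\dots,m$ map $D$ homeomorphically onto the boundary of a convex body in $\mathbb C^m$. So $D$ is a sphere of dimension $2m-1$. For $l\ge m$ let $V$ consist of the functions $\mu\mapsto\int t\,d\mu$, with $t$ a real trigonometric polynomial of degree at most $l$. Then $C$ is the convex hull of the trigonometric moment curve, and every point of $skel_k(C)$ is a convex combination of $m$ points of this curve. Hence $V$ is $m$-convexlike of dimension $2l+1$, and $C$ is not a polytope.*

## 3 Crossing faces, polytopes and Lagrangian duality.

In this section we show that nothing like Example 6 can happen in one dimension less. Up to and including Theorem 12 we fix the following data:

- a closed PL manifold $M$ of dimension $2k=2m-2$;
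- a convex body $C\subseteq\mathbb R^N$ of dimension $N$;
- a compact set $X$ with $skel_k(C)\subseteq X\subseteq C$, and a topological embedding $\iota:X\to M$.

We write $H$ for the finite group $H_k(M;\mathbb Z_2)$ and $\alpha\cdot\alpha'$ for its intersection form. We regard $C$ as one of its own faces. Every face $Q$ of $C$ satisfies $skel_k(Q)\subseteq X$.

**Definition 7** *For a face $\Phi$ of $C$, let $W(\Phi)\subseteq H$ consist of the classes that are represented by a cycle in every neighbourhood of $\iota(X\cap\Phi)$. Two faces $\Phi,\Phi'$ cross if $\alpha\cdot\alpha'=1$ for some $\alpha\in W(\Phi)$ and $\alpha'\in W(\Phi')$.*

Disjoint cycles have intersection number zero, so *faces that cross have a common point*. In the Appendix (Theorem 16) we prove that crossings cannot be avoided. Let $Q$ be a face of $C$ and $w:I^{2m}\to\mathbb R^N$ a continuous map. Then
$$Q^{w(x)}\cap Q^{w(-x)}=\emptyset\ \text{ for all }x\in\partial I^{2m}\quad\Rightarrow\quad Q^{w(x)}\text{ and }Q^{w(-x)}\text{ cross for some }x.\tag3$$
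Since $H$ is finite, only finitely many pairs $(\alpha,\alpha')$ can account for these crossings. This will be the source of every contradiction below.

We shall twice use the following maps. Let $\Phi^\gamma=\{p\}$ be an exposed point of a face $\Phi$, and let $b\le\dim\Phi$. Put $g(x)=\gamma+\lambda Lx$, where $L$ maps $\mathbb R^b$ linearly and injectively into the direction space of $\Phi$. By relations (1) and (2), for large $\lambda$,
$$\Phi^{g(x)}\cap\Phi^{g(-x)}\subseteq\{p\}\ \text{ on }I^b,\qquad \Phi^{g(x)}\cap\Phi^{g(-x)}=\emptyset\ \text{ on }\partial I^b.\tag4$$

Call a face $Q$ *regular of codimension $s$* if there is a chain $Q=Q_s\subset\dots\subset Q_0=C$ in which each member is a facet of the next. Each step of such a chain will supply one of the $2m$ parameters needed in relation (3).

**Definition 8** *A $(b,c,t)$-system on a face $Q$ consists of continuous maps $w_1,\dots,w_t:I^b\to\mathbb R^N$ and, for each $i$, a cover of $I^b$ by closed sets $A_{i1},\dots,A_{ic}$, such that*
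$$Q^{w_i(x)}\cap Q^{w_i(-x)}=\emptyset\quad\text{for }x\in\partial I^b,\tag5$$
$$Q^{w_i(x)}\cap Q^{w_j(-y)}=\emptyset\quad\text{for }i\ne j,\ x\in A_{il},\ y\in A_{jl},\ 1\le l\le c.\tag6$$

**Lemma 9** *If a regular face $Q$ of codimension $s$ has a $(b,c,t)$-system with $b+s\ge2m$, then $t\le2^sc|H|^2$.*

*Proof.* First let $s=0$. Restricting to a coordinate subcube, we may assume $b=2m$. By relation (3) there are points $x_i$ and classes $\alpha_i\in W(Q^{w_i(x_i)})$, $\alpha_i'\in W(Q^{w_i(-x_i)})$ with $\alpha_i\cdot\alpha_i'=1$. Choose $l_i$ with $x_i\in A_{il_i}$. If the triples $(l_i,\alpha_i,\alpha_i')$ agreed for two indices $i\ne j$, then $Q^{w_i(x_i)}$ and $Q^{w_j(-x_j)}$ would cross, contradicting relation (6). Hence $t\le c|H|^2$.

It remains to turn a $(b,c,t)$-system on a facet $Q$ of a face $R$ into a $(b+1,2c,t)$-system on $R$. Write $Q=R^{-h}$. For $a\in I$ let $a^+=\max\{a,0\}$, and put
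$$\tilde w_i(x,a):=(1-a^+)(w_i(x)-\lambda h)+a^+h.$$
As covers take the sets $A_{il}\times[0,1]$ and $A_{il}\times[-1,0]$. Every instance of relations (5) and (6) for these maps has the form
$$R^{u-\lambda h}\cap R^{(1-a)(v-\lambda h)+ah}=\emptyset,\qquad 0\le a\le1.\tag7$$
Here $u$ and $v$ are bounded, and either $a=1$ or $(u,v)$ lies in a fixed compact set of pairs with $Q^u\cap Q^v=\emptyset$.

Suppose that relation (7) fails along a sequence $\lambda_n\to\infty$, with data $u_n,v_n,a_n$ and common points $z_n$. We may assume $u_n\to u$, $v_n\to v$ and $z_n\to z$. By relation (2) we have $z\in Q^u$. Since $R^h$ is disjoint from $Q$, it follows that $a_n<1$ for large $n$, and so $Q^u\cap Q^v=\emptyset$.

On the other hand, $z_n$ maximizes $v_n$ on the slice $\{y\in R:h^\top y=h^\top z_n\}$. Every point of $Q$ is a limit of points of these slices, as one sees by joining it to a point of $R^h$. Hence $z\in Q^v$, a contradiction. So relation (7) holds for large $\lambda$. $\square$

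The next lemma excludes continuous families of large faces.

**Lemma 10** *The body $C$ has at most countably many faces of dimension at least $2m$.*

*Proof.* Otherwise, since the Hausdorff metric is separable, there are distinct faces $\Phi_i$ of a common dimension $j\ge2m$ that converge to a face $\Phi$ of dimension $j$. Choose affinely independent exposed points $p_0,\dots,p_j$ of $\Phi$. Choose neighbourhoods $U_0,\dots,U_j$ of them so small that any $j+1$ points, one from each, are affinely independent.

For $i\ne l$ the set $\Phi_i\cap\Phi_l$ has dimension less than $j$, so it misses one of these neighbourhoods. By Ramsey's theorem we may pass to a subsequence and renumber the $p$'s so that
$$\Phi_i\cap\Phi_l\cap U_0=\emptyset\quad\text{for all }i\ne l.\tag8$$

Take $g$ as in relation (4), with $p=p_0$ and $b=2m$. By relation (2), the faces $\Phi_i^{g(x)}$ and $\Phi_i^{g(-x)}$ are disjoint on $\partial I^{2m}$ for large $i$. Relation (3) then gives points $x_i$ at which they cross. Passing to a subsequence, we may assume that $x_i\to x$ and that the same two classes witness all these crossings.

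Then $\Phi_i^{g(x_i)}$ crosses $\Phi_{i+1}^{g(-x_{i+1})}$, and so these faces have a common point $z_i$. By relations (2) and (4), every limit point of $(z_i)$ equals $p_0$. This contradicts relation (8). $\square$

We can now show that in high dimensions the boundary of $C$ is flat on a dense set, and that the same holds for all regular faces.

**Lemma 11** *Let $N\ge4m$ and let $Q$ be a regular face of positive dimension. Then the union of the facets of $Q$ is dense in its relative boundary $rbd(Q)$.*

*Proof.* Let $s$ be the codimension of $Q$. Let $z\in rbd(Q)$ be a smooth point, that is, a point with a unique outer unit normal $u$ in the direction space of $Q$. Put $\Phi:=Q^u$, and suppose that
$$r:=\dim Q-1-\dim\Phi\ge1.$$
We first construct an $(r,1,t)$-system on $Q$ for every $t$.

Let $E$ be the $r$-dimensional space of directions of $Q$ that are orthogonal to $u$ and to the direction space of $\Phi$. For $v\in E$ the functional $u+v$ is constant on $\Phi$. Since $z$ is smooth, it follows that
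$$Q^{u+v}\cap\Phi=\emptyset\quad\text{for }v\in E\setminus\{\mathbf 0\}.\tag9$$
By parametrizing a hemisphere, choose a continuous map $v$ from $I^{r-1}$ to the unit sphere of $E$ with $v(-x)=-v(x)$ on $\partial I^{r-1}$. For an interval $J\subseteq(0,\infty)$ put
$$U(J):=\bigcup\{Q^{u+\rho v(x)}:\rho\in J,\ x\in I^{r-1}\}.$$
If $J$ is compact, then $U(J)$ is compact and misses $\Phi$ by relation (9). By relation (2), the set $U((0,\rho])$ lies in any given neighbourhood of $\Phi$ when $\rho$ is small. So we can choose $\rho_1>\rho_2>\dots>0$ such that
$$U((0,\rho_{l+1}])\cap U([\rho_l,\rho_1])=\emptyset\quad\text{for all }l.\tag{10}$$

Let $\varphi_i$ map $I$ affinely onto $[\rho_{2i},\rho_{2i-1}]$, and define
$$w_i(x,a):=u+\varphi_i(a)v(x),\qquad (x,a)\in I^{r-1}\times I.$$
Relation (10) gives relation (6) with $c=1$, and it gives relation (5) at the points with $a=\pm1$. If $x\in\partial I^{r-1}$, then $u$ is a positive combination of $w_i(x,a)$ and $w_i(-x,-a)$. By relation (1), a common point of the two faces would lie in $\Phi$, which relation (9) forbids. Hence we have the required systems.

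Since $t$ is arbitrary, Lemma 9 yields $r+s\le2m-1$. Therefore
$$\dim\Phi=N-s-1-r\ge N-2m\ge2m.$$
Thus every smooth point of $rbd(Q)$ lies in a facet of $Q$ or in a face $\Phi$ with $2m\le\dim\Phi\le\dim Q-2$. Faces of the second kind are nowhere dense in $rbd(Q)$, and by Lemma 10 there are only countably many of them. The smooth points form a residual subset of $rbd(Q)$ (cf.[16]), so the result follows from Baire's theorem. $\square$

We are now able to prove the main geometric result.

**Theorem 12** *If $N\ge4m$, then $C$ is a polytope. The number of its vertices is bounded by a function of $N$ and $|H|$.*

*Proof.* We show by induction on $d$ that every regular face of dimension $d$ is a polytope with at most $n_d$ vertices, where $n_d$ depends only on $d$, $N$ and $|H|$. This is clear for $d\le1$.

Let $Q$ be a regular face of dimension $d\ge2$. Its facets are regular, and so they are polytopes with at most $n:=n_{d-1}$ vertices. It suffices to bound the number of facets. Indeed, their union is then closed, and by Lemma 11 it equals $rbd(Q)$.

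By the sunflower lemma (cf.[7]), every sufficiently large family of sets with at most $n$ elements contains $t$ sets whose pairwise intersections all coincide. We apply this to the vertex sets of the facets. It then suffices to bound the number $t\ge2$ of distinct facets $\Phi_1,\dots,\Phi_t$ that satisfy
$$\Phi_i\cap\Phi_j=\Psi\quad\text{for all }i\neq j,$$
where $\Psi$ is a fixed face or the empty set.

Choose a vertex $p_i\in\Phi_i\setminus\Psi$, and let $g_i:I^{d-1}\to\mathbb R^N$ satisfy relation (4) for $\Phi_i$ and $p_i$. For an ordered pair $(\Psi',\Psi'')$ of disjoint, possibly empty, faces of $\Psi$, consider the set of all $x\in I^{d-1}$ with
$$\Phi_i^{g_i(x)}\cap\Psi\subseteq\Psi'\quad\text{and}\quad\Phi_i^{g_i(-x)}\cap\Psi\subseteq\Psi''.$$
There are at most $4^n$ pairs, and we number them by $l$, independently of $i$. These sets are open because $\Phi_i$ is a polytope. They cover $I^{d-1}$ by relation (4), since $p_i\notin\Psi$. Shrink them to a closed cover $(A_{il})_l$. For $i\ne j$, $x\in A_{il}$ and $y\in A_{jl}$ we obtain
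$$\Phi_i^{g_i(x)}\cap\Phi_j^{g_j(-y)}\subseteq\Psi'\cap\Psi''=\emptyset.\tag{11}$$

Write $\Phi_i=Q^{u_i}$. By relations (2), (4) and (11) and compactness, the maps $w_i:=g_i+\lambda u_i$ form a $(d-1,4^n,t)$-system on $Q$ for large $\lambda$. The codimension of $Q$ is $N-d$, and $(d-1)+(N-d)\ge2m$. Lemma 9 now gives $t\le2^N4^n|H|^2$. $\square$

We return to convexlike spaces. Let $s_m(D)$ be the largest number of vertices of a simplex whose $(m-1)$-skeleton embeds topologically in $D$.

**Theorem 13** *Let $D$ be a compact subset of a closed PL manifold $M$ of dimension $2m-2$, let $\beta:=\dim H_{m-1}(M;\mathbb Z_2)$, and let $V$ be an $m$-convexlike space on $D$.*

1. *If $\dim V>4m$, then the moment body of $V$ is a polytope, whose number of vertices is bounded in terms of $m$ and $\beta$.*
2. *It holds that $\dim V\le\max\{4m,s_m(D)\}\le m\max\{4,\beta+2\}$.*
3. *If $s_m(D)\ge4m$, then the largest dimension of an $m$-convexlike space on $D$ equals $s_m(D)$.*
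4. *If $\beta=0$, then $\dim V\le2m$. The same bound holds on compact subsets of closed PL manifolds of dimension less than $2m-2$.*

*Proof.* By Theorem 4, the results of this section apply with $X=e(D)$ and $\iota=e^{-1}$. If $\dim V>4m$, then $N\ge4m$, and $C$ is a polytope by Theorem 12.

The boundary complex of an $N$-dimensional polytope is a refinement of that of the $N$-simplex (cf.[10], Section 11.1). Hence $skel_k(C)\subseteq e(D)$ contains a copy of the $k$-skeleton of the $N$-simplex, and so $\dim V=N+1\le s_m(D)$. By [14], the $k$-skeleton of the $N$-simplex embeds in $M$ only if $N\le2k+1+(k+1)\beta$. This means $s_m(D)\le m(\beta+2)$, and parts 1 and 2 follow.

For part 3, let $\Delta\subseteq\mathbb R^N$ be a full dimensional simplex with $N+1=s_m(D)$ vertices. Choose a homeomorphism from a closed set $D_0\subseteq D$ onto $skel_k(\Delta)$. Its continuous extensions $D\to\Delta$ form a nonempty complete metric space.

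Since $N\ge2\dim D+1$, the Menger–Nöbeling theorem (cf.[11]) shows that the embeddings of a compact set $D_1\subseteq D\setminus D_0$ in $\Delta$ form a dense $G_\delta$ among all continuous maps $D_1\to\Delta$. By contracting slightly toward the barycentre and using a cutoff function, it follows that the extensions which map $D_1$ injectively into $int(\Delta)$ form a dense $G_\delta$. Exhausting $D\setminus D_0$ by such sets and applying Baire's theorem, we obtain an injective extension $e$. By Theorem 4, the affine functions of $e$ form an $m$-convexlike space of dimension $s_m(D)$. Together with part 2 this proves part 3.

For part 4, suppose $N\ge2m$. Relation (3), with $Q=C$ and $w$ a linear injection, gives two faces that cross. This is impossible if $\beta=0$. If $D$ lies in a manifold $M'$ of smaller dimension, take for $M$ the product of $M'$ and a sphere. Two cycles near $M'\times\{\text{point}\}$ can then be pushed into different slices, so again no faces cross. $\square$

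Part 3 applies, for instance, to connected sums of sufficiently many copies of $S^k\times S^k$, since each crossing of a general position map of a $k$-complex into $S^{2k}$ can be removed by adding one copy. For $m=2$ it applies to every closed connected surface with Euler characteristic $\chi\le-2$. By the map colour theorem (cf.[15]), the largest dimension is then the chromatic number $\lfloor(7+\sqrt{49-24\chi})/2\rfloor$ of the surface.

For the optimization problem we obtain the following consequence.

**Corollary 14** *Let $D$ be as in Theorem 13. Let $V$ be a space of continuous functions on $D$ that contains the constants, separates points and satisfies $4m<\dim V<\infty$. Suppose that $v(P)=v(D)$ for all $f\in V$ and $F\in V^{m-1}$. Then there are points $x_1,\dots,x_n\in D$, with $n$ bounded in terms of $m$ and $\beta$, such that for all these $f$ and $F$*
$$v(P)=\inf\Big\{\sum\mu_if(x_i):\ \sum\mu_iF(x_i)\in-K,\ \sum\mu_i=1,\ \mu\ge\mathbf 0\Big\}.$$

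*Proof.* By Theorems 4 and 13, $C$ is a polytope. Let $e(x_1),\dots,e(x_n)$ be its vertices. The set $(F,f)(D)+K\times\mathbb R_+$ is convex, and so it equals $conv\{(F,f)(x_i):i\le n\}+K\times\mathbb R_+$. $\square$

Theorem 12 also applies outside optimization. An embedding $e:M\to\mathbb R^N$ is called *tight* if, for every closed halfspace, the inclusion of its preimage in $M$ is injective in Čech homology with coefficients in $\mathbb Z_2$.

**Corollary 15** *Let $M$ be a $(k-1)$-connected closed PL manifold of dimension $2k$. Let $e:M\to\mathbb R^N$ be a tight topological embedding whose image lies in no hyperplane. If $N\ge4k+4$, then $conv(e(M))$ is a polytope.*

*Proof.* By Kuiper's lemma on top-sets (cf.[12]), the Čech homology of $e(M)\cap\Phi$ injects into that of $e(M)$ for every face $\Phi$ of the convex hull. Hence its reduced homology vanishes in degrees below $k$.

We show by induction on $j\le k$ that $e(M)$ contains every $j$-dimensional face $\Phi$. This is clear for $j=0$. For $j\ge1$ we know that $rbd(\Phi)\subseteq e(M)$. If $e(M)$ missed a point of $\Phi$, then $e(M)\cap\Phi$ would retract onto the $(j-1)$-sphere $rbd(\Phi)$, which is impossible. So Theorem 12 applies with $X=e(M)$. $\square$

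## 4 Appendix

In this appendix we prove relation (3). All chains have coefficients in $\mathbb Z_2$.

Let $\Lambda$ be a finite complex whose cells are products $\sigma\times\tau$ of disjoint simplices of some simplicial complex. Assume that $\Lambda$ is invariant under the involution $T$ that exchanges the factors. Chains fixed by $T$ are called symmetric, and we identify them with chains of $\Lambda/T$. Let $\omega\in H^1(\Lambda/T;\mathbb Z_2)$ be the class of the double cover.

Let $\psi$ be a general position PL map of the $k$-skeleton of the simplicial complex into a $2k$-manifold. For a symmetric chain $c$ of products of two $k$-simplices, put
$$\nu(c):=\sum|\psi(\sigma)\cap\psi(\tau)|\pmod 2,$$
where the sum runs over the unordered pairs $\{\sigma,\tau\}$ with $\sigma\times\tau$ in $c$.

We use two classical facts (cf.[17]). First, by the Smith sequence, if $y=y^++Ty^+$ is a $p$-cycle, then $\partial y^+$ is a symmetric cycle and
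$$\langle\omega^p,y\rangle=\langle\omega^{p-1},\partial y^+\rangle.\tag{12}$$
Second, van Kampen's crossing cocycle represents $\omega^{2k}$. That is, if $c$ is a cycle and $\psi$ maps its simplices into a chart $\mathbb R^{2k}$, then
$$\nu(c)=\langle\omega^{2k},c\rangle.\tag{13}$$

**Theorem 16** *Let $M,C,X,\iota$ be as in Section 3, and let $Q$ be a face of $C$. Let $w:I^{2m}\to\mathbb R^N$ be continuous, with $Q^{w(x)}\cap Q^{w(-x)}=\emptyset$ for all $x\in\partial I^{2m}$. Then $Q^{w(x)}$ and $Q^{w(-x)}$ cross for some $x\in I^{2m}$.*

*Proof.* Suppose that there is no such $x$. Since $H$ is finite, for every $u$ the set $\iota(X\cap Q^u)$ has an open neighbourhood $O(u)\subseteq M$ in which every $k$-cycle has its class in $W(Q^u)$. By relation (2) it follows that $W(Q^v)\subseteq W(Q^u)$ for all $v$ near $u$. By compactness, our assumptions therefore survive a uniformly small change of $w$.

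Adding a small constant to $w$ and using Lemma 3 with $j=0$, we may assume that $Q^{w(\mathbf 0)}$ is a single point. Choose $0<\delta<1$ such that all the sets $\iota(X\cap Q^{w(x)})$ with $x\in\delta I^{2m}$ lie in one chart $O\cong\mathbb R^{2k}$. Let $A$ be the closed shell between $A_0:=\partial I^{2m}$ and $A_1:=\delta A_0$. Triangulate $A$ symmetrically under $x\mapsto-x$, with mesh less than a small number $\epsilon$.

We claim that there is a general position PL map $\psi$ from the $k$-skeleton of $A$ to $M$ with the following property. For each $x$ in this skeleton there is some $x'\in A$ with
$$\|x-x'\|<\epsilon\quad\text{and}\quad dist\big(\psi(x),\iota(X\cap Q^{w(x')})\big)<\epsilon.\tag{14}$$
To see this, approximate $w$ on the skeleton by a map $\tilde w$ that is linear on the simplices of a subdivision and has generic values at its vertices. By Lemma 3 we have $Q^{\tilde w(x)}\subseteq X$ for all $x$. By relation (2), the compact set
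$$\{(x,z):z\in Q^{\tilde w(x)}\}$$
can thus be made to lie in any given neighbourhood of $\{(x,z):z\in X\cap Q^{w(x)}\}$.

Let $\pi$ be the nearest point map of $Q$. The inequality $(\lambda\tilde w-\pi(\lambda\tilde w))^\top(z-\pi(\lambda\tilde w))\le0$ for $z\in Q$ shows that, for large $\lambda$, the graph of $x\mapsto\pi(\lambda\tilde w(x))$ lies in the same neighbourhood. Since $M$ is an absolute neighbourhood retract, $\iota$ extends continuously to a neighbourhood of $X$. Composing with this extension and approximating by a general position PL map proves the claim.

Let $\Lambda$ consist of the cells $\sigma\times(-\sigma)$ and their faces, where $\sigma$ runs over the simplices of $A$. Define $\Lambda_0$ and $\Lambda_1$ in the same way from $A_0$ and $A_1$. For small $\epsilon$ the two factors of each cell are disjoint. Moreover, by relations (2) and (14) and a Lebesgue number argument, the following statements hold for small $\epsilon$.

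(a) If $\sigma\times\tau\in\Lambda_0$ and $\dim\sigma=\dim\tau=k$, then $\psi(\sigma)\cap\psi(\tau)=\emptyset$.

(b) The map $\psi$ sends the $k$-skeleton of $A_1$ into $O$.

(c) If $\sigma\times\tau\in\Lambda$ and $\dim\sigma=\dim\tau=m$, then $\psi(\partial\sigma)\subseteq O(w(x))$ and $\psi(\partial\tau)\subseteq O(w(-x))$ for some $x\in A$. By our supposition, these two cycles have intersection number zero.

The map $x\mapsto(x,-x)$ from $A$ to $\Lambda$ is equivariant and sends $A_i$ into $\Lambda_i$. Take an equivariant cellular approximation with the same properties. The image of the fundamental chain of $A$ is a symmetric $2m$-chain $Y$ with $\partial Y=y_0+y_1$, where $y_i$ is a symmetric cycle in $\Lambda_i$. Since $A_1$ is a $(2k+1)$-sphere with the antipodal action,
$$\langle\omega^{2k+1},y_1\rangle=1.\tag{15}$$

Write $\partial=\partial'+\partial''$, where $\partial'$ and $\partial''$ act on the first and second factor, and denote the components of bidegree $(p,q)$ by superscripts. Let $y_i^+$ be the sum of the cells of $y_i$ whose first factor has dimension at least $m$. Then $y_i=y_i^++Ty_i^+$. The symmetric cycle $c_i:=\partial y_i^+$ has only cells whose first factor has dimension at least $k$. By symmetry it has bidegree $(k,k)$, and so $c_i=\partial'y_i^{m,k}$. Therefore
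$$c_0+c_1=\partial'(\partial Y)^{m,k}=\partial'\big(\partial'Y^{m+1,k}+\partial''Y^{m,m}\big)=\partial'\partial''Y^{m,m}.$$
It follows that $\nu(c_0)+\nu(c_1)$ is the sum of the intersection numbers $\psi(\partial\sigma)\cdot\psi(\partial\tau)$ over the unordered pairs occurring in $Y^{m,m}$. By (c) this sum is zero, and by (a) we have $\nu(c_0)=0$. However, (b) and relations (13), (12) and (15) give
$$\nu(c_1)=\langle\omega^{2k},c_1\rangle=\langle\omega^{2k+1},y_1\rangle=1.$$
This contradiction completes the proof. $\square$
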